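# ON THE NUMBER OF LINEARIZATIONS NEEDED FOR SOLVING NONLINEAR ILL-POSED PROBLEMS UNDER RANGE INVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear ill-posed equation $F(x)=y$ in Hilbert spaces is considered with data of known noise level $\delta$. We assume that $F'$ satisfies the range invariance condition of Scherzer, Engl and Kunisch with a known constant $K_0$, and that the solution $x^\dagger$ lies within a known distance $d$ of the initial guess. For small $\eta=K_0d$, Jin proved that the iteratively regularized Gauss-Newton method essentially attains the best error bound $E(\delta)$ of Tikhonov regularization for the problem linearized at $x^\dagger$. We determine how many evaluations of $(F,F')$ this accuracy costs in the worst case. For every $\eta<1$ and every
$$\gamma>q_1(\eta):=1-\sqrt{\frac{1-\eta}{1+\eta}},$$
a Gauss-Newton method with momentum has error at most $C(E(\delta)+d\gamma^n)$ after $n$ evaluations. For $\gamma<q_1(\eta)$ no deterministic method has such a bound uniformly. This remains so for problems with injective derivatives, on which Newton's method converges quadratically when the data are exact. The corresponding threshold is $\eta$ for the Gauss-Newton method without momentum. It is $\eta/(1+\sqrt{1-\eta^2})$ for arbitrary deterministic methods under an additional second order condition. For $\eta\ge1$, no number of evaluations gives a uniform bound $CE(\delta)$.

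*2020 Mathematics Subject Classification.* 65J15, 65J20, 65Y20.

*Key words and phrases.* Nonlinear ill-posed problems, iteratively regularized Gauss-Newton method, oracle inequality, range invariance, complexity.

## 1. Introduction

Many inverse problems lead to an operator equation
$$F(x)=y,\tag{1}$$
where $F:D(F)\subset X\to Y$ is a Fréchet differentiable operator between real Hilbert spaces and the desired solution $x^\dagger$ is unstable under perturbations of $y$. We have at hand a number $\delta>0$ and data $y^\delta$ with
$$\|y^\delta-y\|\le\delta.\tag{2}$$
A standard tool for such problems is Bakushinskii's iteratively regularized Gauss-Newton method [1, 3]. Let us write
$$\Phi_\alpha(z,\xi):=\operatorname*{argmin}_{x\in X}\big\{\|F(z)+F'(z)(x-z)-y^\delta\|^2+\alpha\|x-\xi\|^2\big\}.\tag{3}$$
The method starts from an initial guess $x_0$ and sets
$$x_{k+1}^\delta=\Phi_{\alpha_k}(x_k^\delta,x_0),\tag{4}$$
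customarily with $1\le\alpha_k/\alpha_{k+1}\le r$ and $\alpha_k\to0$. Each step requires one *linearization*, that is, one evaluation of the pair $(F(z),F'(z))$.

Jin [6] studied (4) under the range invariance condition of [13]. It requires that for $x,z$ near $x^\dagger$ and $v\in X$ there be a $w\in X$ with
$$(F'(x)-F'(z))v=F'(z)w,\qquad\|w\|\le K_0\|x-z\|\,\|v\|.\tag{5}$$
Conditions of this kind hold in several coefficient identification problems; see [8, 13]. Put $A:=F'(x^\dagger)$ and
$$\beta(\alpha):=\|\alpha(\alpha I+A^*A)^{-1}(x_0-x^\dagger)\|,\qquad E(\delta):=\inf_{\alpha>0}\Big\{\beta(\alpha)+\frac{\delta}{\sqrt\alpha}\Big\}.\tag{6}$$
Suppose that $F$ is suitably scaled and
$$12\,rK_0\|x_0-x^\dagger\|\le1.\tag{7}$$
Theorem 2.1 and Lemma 4.3 of [6] then show that an a posteriori stopping rule gives an error of at most $C(E(\delta)+\delta/\sqrt{\alpha_0})$. This oracle inequality needs no source condition. It describes the accuracy of the method well, but two features of its cost call for an explanation.

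- If $\beta(\alpha)$ behaves like $\alpha^\nu$, the parameter must be brought down to about $\delta^{2/(2\nu+1)}$. This takes at least about $\frac{2}{2\nu+1}\ln(1/\delta)/\ln r$ steps, so a poorer attainable accuracy costs more steps.
- Condition (7) bounds $r$ in terms of the nonlinearity, and thus permits only linear convergence. Yet for exact data and injective derivatives, (5) makes Newton's method converge quadratically.

It is therefore natural to ask whether the speed limit in (7) belongs to the proof, to the method, or to the problem. More precisely, let $\|x_0-x^\dagger\|\le d$ and $\eta:=K_0d$. For which $\gamma$ can a method produce, from $n$ linearizations, an element $\hat x_n$ with
$$\|\hat x_n-x^\dagger\|\le C\big(E(\delta)+d\gamma^n\big)\tag{8}$$
for all problems satisfying (5) and all $n$ and $\delta$? The answer involves the numbers
$$q_0(\eta):=\eta,\qquad q_1(\eta):=1-\sqrt{\frac{1-\eta}{1+\eta}},\qquad q_2(\eta):=\frac{\eta}{1+\sqrt{1-\eta^2}},\tag{9}$$
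which satisfy $q_2<q_1<q_0$ on $(0,1)$.

We prove that, for $\eta<1$ and known $K_0$ and $d$, the infimum of the possible $\gamma$ over all deterministic methods is $q_1(\eta)$. It is $q_0(\eta)$ for the iteration (4) with unrestricted parameters and a safeguarding projection. It is $q_2(\eta)$ over all deterministic methods if a second order analogue of (5) is added. For $\eta\ge1$ no uniform oracle inequality exists. Thus the speed limit belongs to the problem, and the admissible range of $\eta$ is exactly $\eta<1$.

The later analyses of (4) in [2, 7] retain the bounded ratio condition and smallness assumptions. Our stopping rule is a form of the balancing principle [11], which was applied to (4) in [2], and to a modified Gauss-Newton iteration in [5]. The recent lower bounds for Gauss-Newton methods in [17] concern residuals and stationarity for nonlinear systems. We know of no earlier lower bound for the cost of (8).

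The numbers (9) are known from convex minimization with condition number $(1+\eta)/(1-\eta)$. They are the rates of the gradient method, of the triple momentum method [16], and of the heavy ball method on quadratic functions [12]. The last two rates are optimal there [4, 9, 10, 14]. From that theory we borrow the momentum coefficients, the use of potential functions, the hard functions and the resisting oracle argument. Our contribution is to show that the same constants govern (1), uniformly in the noise level and without knowledge of the smoothness of $x^\dagger$. This rests on an estimate for one Gauss-Newton step which gives a contraction for every $\eta<1$.

The methods and the main results are stated in Section 2. Section 3 contains the examples behind the lower bounds. Section 4 provides the estimates for the upper bounds, and the proofs are completed in Section 5.

## 2. The stopping rule and main results

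We fix $x_0\in X$ and $K_0,d>0$, and put $\eta=K_0d$. A *problem* is a pair $(F,x^\dagger)$, and $y=F(x^\dagger)$.

**Assumption 2.1.** We have $\|x_0-x^\dagger\|\le d$. The operator $F$ is Fréchet differentiable on $\mathcal B:=\{x:\|x-x_0\|\le2d\}$, and (5) holds for all $x,z\in\mathcal B$.

For $d=\|x_0-x^\dagger\|$ this follows from the assumption made in [6]. The next condition is used only where it is mentioned. It holds with $K_1=0$ if $F$ is a quadratic polynomial.

**Assumption 2.2.** The second Fréchet derivative $F''(x^\dagger)$ exists, and for all $x\in\mathcal B$ and $v\in X$ there is a $w\in X$ with
$$(F'(x)-A)v-F''(x^\dagger)(x-x^\dagger,v)=Aw,\qquad\|w\|\le K_1\|x-x^\dagger\|^2\|v\|.$$

By a *method* we mean any deterministic procedure of the following kind. It knows $x_0$, the constants in the assumptions, $\delta$ and $y^\delta$. It requests linearizations one at a time, at points which may depend on all earlier answers. After $n$ answers it returns an element $\hat x_n$. All other computations are free of charge.

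We now define three methods, labelled $i=0,1,2$. Given $\eta<1$ and $q_i(\eta)<\gamma<1$, fix $\bar\eta\in(\eta,1)$ such that
$$q:=q_i(\bar\eta)<\gamma.$$
With constants $\sigma,c>0$ and an integer $m\ge1$ to be chosen later, put
$$\theta_k:=\sigma d\gamma^k,\qquad\alpha_k:=\delta^2/\theta_k^2,\qquad k\ge0.\tag{10}$$
As in the balancing principle, these parameters increase. Let $\Pi$ be the projection onto the ball $\{x:\|x-x_0\|\le d\}$. All three methods begin with the $m$ steps
$$x_{-m}^\delta:=x_0,\qquad x_{k+1}^\delta:=\Pi\,\Phi_{\alpha_0}(x_k^\delta,x_0),\quad-m\le k<0.\tag{11}$$
Note that $x_0^\delta$ now denotes the result of these steps, while $x_0$ remains the initial guess.

For $k\ge0$, Method 0 continues with (4). Method 1 uses $s:=1-q$, $\tau:=(1-\bar\eta^2)^{-1/2}$, $z_0:=x_0^\delta$ and
$$\begin{aligned}x_{k+1}^\delta&=\Phi_{\alpha_k}\big(z_k,\;qx_k^\delta+\tau(x_0-\bar\eta z_k)\big),\\ z_{k+1}&=q^2z_k+\frac{s}{1+s}\big((2+q)x_{k+1}^\delta-q^2x_k^\delta\big).\end{aligned}\tag{12}$$
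Here $\tau(1-\bar\eta)=s$, and in both linear combinations the coefficients add up to one. This iteration is patterned on the triple momentum method [16] in its proximal form [15]. Method 2, patterned on [12], is
$$x_{k+1}^\delta=\Phi_{\alpha_k}\big(x_k^\delta,\;x_0+q^2(x_0-x_{k-1}^\delta)\big).\tag{13}$$
In Methods 0 and 2 we put $z_k:=x_k^\delta$. Every step takes one linearization and one linear Tikhonov problem.

**Rule 2.1.** Let $k_\delta$ be the first integer $k\ge0$ for which
$$\|x_{k+1}^\delta-x_k^\delta\|>\frac{c\,\delta}{\sqrt{\alpha_k}},\tag{14}$$
and let $k_\delta=\infty$ if there is none. After $n$ linearizations return $\hat x_n:=x^\delta_{\min\{n-m,\,k_\delta\}}$.

Let us check that the methods are well defined whenever
$$4c\sigma\le1-\gamma.\tag{15}$$
For $0\le k\le k_\delta$ the rule gives $\|x_k^\delta-x_0^\delta\|\le c\theta_0/(1-\gamma)\le d/4$. In Method 1 it follows that $\|z_{k+1}-x_0^\delta\|\le q^2\|z_k-x_0^\delta\|+sd$ for $k<k_\delta$. Since $q^2+s\le1$, we get $\|z_k-x_0^\delta\|\le d$ for $k\le k_\delta$. As $\|x_0^\delta-x_0\|\le d$, all points of linearization and all $\hat x_n$ lie in $\mathcal B$.

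**Theorem 2.1.** *Let $0<\eta<1$, $i\in\{0,1,2\}$ and $q_i(\eta)<\gamma<1$. There are constants $\sigma,c,m,C$, depending only on $\eta,\bar\eta,\gamma$ and, if $i=2$, on $K_1d^2$, with the following property. Let Assumption 2.1 hold, and also Assumption 2.2 if $i=2$. Then Method $i$ with Rule 2.1 satisfies (8) for all $\delta>0$, all data with (2), and all $n\ge0$.*

In particular, $\|x_{k_\delta}^\delta-x^\dagger\|\le CE(\delta)$ if $k_\delta$ is finite. The theorem bounds the number of steps needed to reach this accuracy, and does not bound $k_\delta$ itself. The iteration may be abandoned as soon as $d\gamma^n$ is below the accuracy sought.

For the converse, let $X$ be infinite dimensional and let $T:X\to Y$ be any compact injective linear operator. We call $(F,x^\dagger)$ a *$T$-problem* if Assumption 2.1 holds, every $F'(x)$ is injective and has the same range as $T$, and
$$x^\dagger-x_0=A^*A\omega,\qquad\|\omega\|\le d/\|T\|^2.\tag{16}$$
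Thus the degree of ill-posedness is prescribed, and $E(\delta)=O(\delta^{2/3})$ uniformly over all $T$-problems.

**Theorem 2.2.** *Let $T$ be as above, $0<\eta<1$, $i\in\{0,1,2\}$ and $0<\gamma<q_i(\eta)$. There is a $c_0=c_0(i,\eta,\gamma)>0$ with the following properties.*

(a) *Let $i=0$. For each $\delta>0$ there are a $T$-problem with quadratic $F$ and data with (2) such that $n$ steps of (4), started at $x_0$, leave an error of at least $c_0d\gamma^n$. This holds for all $n$ and all positive parameters $\alpha_k$, with or without projections $\Pi$.*

(b) *Let $i=1$ or $2$. Let a method, noise levels $\delta_l>0$ and integers $k_l\ge0$ with $k_l\to\infty$ be given, $l=1,2,\dots$. There are a single $T$-problem, with quadratic $F$ if $i=2$, and data $y^{\delta_l}$ with $\|y^{\delta_l}-y\|\le\delta_l$, for which the outputs $\hat x_{l,n}$ of the method satisfy*
$$\|\hat x_{l,n}-x^\dagger\|\ge c_0d\,\gamma^{\,n+k_l}\qquad\text{for all }n\ge0,\ l\ge1.\tag{17}$$

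Taking $k_1=0$ in (b), we obtain the worst case bound $c_0d\gamma^n$ at every noise level, however small. Hence (8) cannot hold uniformly with any $\gamma<q_i(\eta)$. Since $k_l$ may grow as slowly as we please, one fixed problem already exhibits this behavior along a sequence $\delta_l\to0$. The two theorems leave the endpoint $\gamma=q_i(\eta)$ open, but this does not affect the leading term of the cost.

**Corollary 2.1.** *Let $X=Y=\ell^2$, $0<\eta<1$ and $C_*\ge6/(1-\eta)$. Let $\varphi:(0,\infty)\to(0,\infty)$ be concave, increasing and unbounded, with $\varphi(0+)=0$, and put $\varepsilon(\delta):=\min_{\alpha>0}\{\varphi(\alpha)+\delta/\sqrt\alpha\}$. Let $N(\delta)$ be the least $n$ for which some method has $\|\hat x_n-x^\dagger\|\le C_*\varepsilon(\delta)$ whenever Assumption 2.1, (2) and $\beta\le\varphi$ hold. Then*
$$\lim_{\delta\to0}\frac{N(\delta)}{\ln(1/\varepsilon(\delta))}=\frac1{\ln(1/q_1(\eta))}.\tag{18}$$
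*If Assumption 2.2 with a fixed $K_1\ge0$ is required as well, (18) holds with $q_2$ in place of $q_1$.*

For $\varphi(\alpha)=\varrho\alpha^\nu$ with $0<\nu\le1$, (18) reads
$$N(\delta)\sim\frac{2\nu}{2\nu+1}\,\frac{\ln(1/\delta)}{\ln(1/q_1(\eta))}.$$
If $\varphi(\alpha)=\varrho|\ln\alpha|^{-p}$ near zero, it reads $N(\delta)\sim p\ln\ln(1/\delta)/\ln(1/q_1(\eta))$.

Let us compare this with the step count in the introduction for the largest ratio allowed by (7), namely $r=1/(12\eta)$. As $\eta\to0$, the quotient of the leading terms tends to $\nu$. So the schedule of [6] is nearly optimal for $\nu=1$ and small $\eta$, and it is longer than necessary by a factor of at least $1/\nu$ in general. Table 1 shows the effect of momentum.

**Table 1.** Linearizations per decimal digit, $\ln10/\ln(1/q_i(\eta))$.

| $\eta$ | $i=0$ | $i=1$ | $i=2$ |
|---|---|---|---|
| 0.1 | 1.00 | 0.98 | 0.77 |
| 0.5 | 3.32 | 2.67 | 1.75 |
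| 0.9 | 21.9 | 8.84 | 4.93 |
| 0.99 | 229 | 31.3 | 16.2 |

Finally, the restriction $\eta<1$ cannot be relaxed.

**Proposition 2.1.** *Let $X=Y=\ell^2$, $\eta\ge1$ and $C>0$. No procedure, even one that knows $F$ completely, has error at most $CE(\delta)$ for all problems satisfying Assumption 2.1, all $\delta>0$ and all data with (2).*

## 3. Examples

By translating $x$ and rescaling $x$ and $y$, we may assume in this section, and in the proofs of the lower bounds, that
$$x_0=0,\qquad K_0=1,\qquad d=\eta,\qquad\|T\|=1.$$
Let $\phi_0$ be a unit vector with $T^*T\phi_0=\phi_0$. All our problems have the form
$$F(x)=T\big(x+\chi(x)\phi_0\big),\tag{19}$$
where $\chi:X\to\mathbb R$ has a 1-Lipschitz gradient which is everywhere orthogonal to $\phi_0$.

The derivative is $F'(x)v=T(v+(\nabla\chi(x),v)\phi_0)$, which is $T$ composed with an isomorphism of $X$. Since $F'(z)\phi_0=T\phi_0$, condition (5) holds on all of $X$ with $w=(\nabla\chi(x)-\nabla\chi(z),v)\phi_0$. Moreover,
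$$F'(x)^*F'(x)\phi_0=\phi_0+\nabla\chi(x).\tag{20}$$
Hence $(F,x^\dagger)$ is a $T$-problem, with $\omega=\lambda\phi_0$, provided that
$$x^\dagger=\lambda\big(\phi_0+\nabla\chi(x^\dagger)\big),\qquad\lambda>0,\qquad\|x^\dagger\|\le\eta.\tag{21}$$

Let $L_n\subset\ell^2$ consist of the sequences supported in the first $n$ coordinates, with $L_0=\{0\}$. For $\lambda,q\in(0,1)$ put $a:=(q,q^2,\dots)$. We call $\Psi:\ell^2\to\mathbb R$ a *chain for $(\lambda,q)$* if $\nabla\Psi$ is 1-Lipschitz, maps each $L_n$ into $L_{n+1}$, and satisfies $\lambda\nabla\Psi(a)=a$.

**Example 3.1.** Let $q=q_2(\lambda)$, so that $\lambda(1+q^2)=2q$. As in [10], take
$$\Psi(\xi)=\tfrac12\Big(\xi_1+\sum_{j\ge1}\xi_j\xi_{j+1}\Big).$$
The $j$th coordinate of $\nabla\Psi(\xi)$ is $\frac12(\xi_{j-1}+\xi_{j+1})$, where $\xi_0:=1$. Thus $\Psi$ is a quadratic chain for $(\lambda,q)$.

**Example 3.2.** Let $q=q_1(\lambda)$, $s=1-q$ and $\varkappa:=s^{-2}-1=2\lambda/(1-\lambda)$. We construct a chain for $(\lambda,q)$ by an infinite dimensional version of the construction in [4]. For $j\ge1$ put
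$$b_j:=(q,\dots,q^{j-1},q^j/s,0,0,\dots),\qquad\mu_j:=\frac{q^{2j+1}}{s^2(1-q^2)}.$$
The pairs $(b_j,\mu_j)$ converge to $(a,0)$, so their closed convex hull $\mathcal C\subset\ell^2\times\mathbb R$ is compact. Define
$$\Lambda(\xi):=\max_{(b,\mu)\in\mathcal C}\big\{(b,\xi)-\tfrac12\|b\|^2+\mu\big\}.$$
A pair $(b,\mu)\in\mathcal C$ is a maximizer if and only if
$$(\xi-b,\,b'-b)+\mu'-\mu\le0\qquad\text{for all }(b',\mu')\in\mathcal C,\tag{22}$$
and it suffices to test this with the pairs $(b_j,\mu_j)$.

Adding (22) for maximizers at two points $\xi,\xi'$ gives $\|b-b'\|^2\le(b-b',\xi-\xi')$. So $b=b(\xi)$ is unique and continuous, and $\xi\mapsto\xi-2b(\xi)$ is 1-Lipschitz. Being a continuous selection of subgradients of the convex function $\Lambda$, the map $b$ is its gradient.

We first show that $b(-\varkappa a)=a$. From $1-q^2=s(2-s)$ we get
$$(a,b_j-a)=\frac{q^{2j}}s-\frac{q^{2j}}{1-q^2}=s^2\mu_j.$$
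Since $-\varkappa a-a=-a/s^2$, the pair $(a,0)$ satisfies (22) at $\xi=-\varkappa a$, with equality.

Next let $\xi\in L_n$, and let $(b,\mu)$ be the maximizer over the convex hull of the first $n+1$ pairs. Then $\xi-b\in L_{n+1}$, and its last coordinate lies in $[-q^{n+1}/s,0]$. For $j>n+1$ the first $n$ coordinates of $b_j-b_{n+1}$ vanish, and the next one equals $-q^{n+2}/s$. Therefore
$$(\xi-b,\,b_j-b_{n+1})\le\frac{q^{2n+3}}{s^2}=\mu_{n+1}-\mu_{n+2}\le\mu_{n+1}-\mu_j.$$
Thus (22) for the $(n+1)$st pair implies (22) for all later pairs, and $b(\xi)=b\in L_{n+1}$.

It follows that $\Psi(\xi):=\frac12\|\xi\|^2-2\varkappa^{-2}\Lambda(-\varkappa\xi)$ is a chain. Indeed, $\nabla\Psi(\xi)=\xi+2\varkappa^{-1}b(-\varkappa\xi)$ and $1+2/\varkappa=1/\lambda$.

**Example 3.3.** Let $0<\gamma<\lambda<\eta<1$. For small $\epsilon>0$ put
$$t^\dagger:=\frac{\lambda\epsilon}{1-\lambda},\qquad y_0:=\lambda+\epsilon t^\dagger+\tfrac12(t^\dagger)^2,\qquad\Gamma(t):=\frac{(\epsilon+t)(y_0+t^2/2)}{1+(\epsilon+t)^2}.$$
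From $t^\dagger=\lambda(\epsilon+t^\dagger)$ one finds $\Gamma(t^\dagger)=t^\dagger$. As $\epsilon\to0$, we have $t^\dagger\to0$ and $\Gamma'\to\lambda$ uniformly on $[0,t^\dagger]$. Fix $\epsilon$ so that $\Gamma'\ge\gamma$ on this interval and $\lambda^2+(t^\dagger)^2\le\eta^2$.

Given $\delta$, choose a unit eigenvector $\phi\perp\phi_0$ of $T^*T$ with $t^\dagger\|T\phi\|\le\delta$. In (19) take $\chi(x)=\epsilon t+t^2/2$, where $t=(x,\phi)$. Then $x^\dagger=\lambda\phi_0+t^\dagger\phi$ satisfies (21), and $y^\delta=y_0T\phi_0$ satisfies (2).

Put $t_k=(x_k^\delta,\phi)$. The next iterate of (4) is $u\phi_0+t\phi$, where $(u,t)$ minimizes
$$\big(u+(\epsilon+t_k)t-y_0-t_k^2/2\big)^2+\|T\phi\|^2t^2+\alpha_k(u^2+t^2).$$
This gives
$$t_{k+1}=\frac{(\epsilon+t_k)(y_0+t_k^2/2)}{(1+\alpha_k)(1+\|T\phi\|^2/\alpha_k)+(\epsilon+t_k)^2}.$$
If $0\le t_k\le t^\dagger$, then $0\le t_{k+1}\le\Gamma(t_k)$, and this stays true after a projection $\Pi$. Hence $t^\dagger-t_{k+1}\ge\gamma(t^\dagger-t_k)$. Starting from $t_0=0$, we obtain $\|x_n^\delta-x^\dagger\|\ge t^\dagger\gamma^n$ for every choice of the $\alpha_k$.

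**Example 3.4.** Let $\eta\ge1$, $0<t<1$, $\lambda=\sqrt{1-t^2}$ and $\delta=t^{9/2}$. Choose a unit vector $\phi\perp\phi_0$ with $\|T\phi\|\le\delta$, and take $\chi(x)=\frac12(x,\phi)^2$. The points $x_\pm=\lambda\phi_0\pm t\phi$ have norm one, and $y^\delta=(\lambda+t^2/2)T\phi_0$ is within $\delta$ of both $F(x_+)$ and $F(x_-)$. By (20),
$$\|x_\pm-\lambda F'(x_\pm)^*F'(x_\pm)\phi_0\|=(1-\lambda)t\le t^3.$$
So for either choice $x^\dagger=x_\pm$ we have $\beta(\alpha)\le\alpha+t^3$, and the choice $\alpha=t^3$ gives $E(\delta)\le3t^3$.

## 4. Some results associated with the error recursion

In this section Assumption 2.1 holds with $\eta<1$. Taking inner products in (5) gives
$$\|(F'(x)-F'(z))^*v\|\le K_0\|x-z\|\,\|F'(z)^*v\|,\qquad x,z\in\mathcal B,\ v\in Y.\tag{23}$$
Let $\alpha>0$ and $z=x^\dagger+e$ with $\|e\|\le d$. We use the abbreviations
$$t:=K_0\|e\|<1,\quad B:=F'(z),\quad P:=\alpha(\alpha I+A^*A)^{-1},\quad Q:=\alpha(\alpha I+B^*B)^{-1}.$$
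Integrating along the segment from $z$ to $x^\dagger$ and using (23), we get $|(v,y-F(z)+Be)|\le\frac t2\|e\|\,\|B^*v\|$ for all $v$. By the Riesz representation theorem there is a $w$ with
$$y-F(z)+Be=Bw,\qquad\|w\|\le\tfrac t2\|e\|.\tag{24}$$
If $B$ is injective, the Newton step for exact data leads to $x^\dagger+w$. This is the quadratic convergence mentioned in the introduction. For the regularized step, the normal equation of (3) and (24) yield
$$\big\|\Phi_\alpha(z,\xi)-x^\dagger-Q(\xi-x^\dagger)-(I-Q)w\big\|\le\frac{\delta}{2\sqrt\alpha}.\tag{25}$$
Since $Q^2+(I-Q)^2\le I$, we also have
$$\|Qu+(I-Q)u'\|^2\le\|u\|^2+\|u'\|^2,\qquad u,u'\in X.\tag{26}$$

For $x\in X$ put $b=Px$, $v=Ab/\alpha$, $p=A^*v=x-b$ and $p'=B^*v$. By (5) there is a $b'$ with $Ab=Bb'$ and $\|b'-b\|\le t\|b\|$. Then $Qp'=(I-Q)b'$, and so
$$Qx-Px=Q(p-p')+(I-Q)(b'-b).$$
From (23), (26) and $\|p\|^2+\|b\|^2\le\|x\|^2$ we obtain the following sharper form of [6, Lemma 4.2]:
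$$\|Q-P\|\le t.\tag{27}$$
From now on we take $x=x^\dagger-x_0$. Then $\|b\|=\beta(\alpha)$, $\|p\|\le d$ and $\|Qp'\|\le2\beta(\alpha)$. Hence for every real $\lambda$
$$\|Q(x_0-x^\dagger)-Q(\lambda p'-p)\|=\|Qb+\lambda Qp'\|\le(1+2|\lambda|)\beta(\alpha).\tag{28}$$

The freedom to choose $\lambda$ in (28) is what allows us to reach every $\eta<1$.

**Lemma 4.1.** *With the above notation,*
$$\|\Phi_\alpha(z,x_0)-x^\dagger\|\le\Big(\eta^2+(1-\eta^2)\frac{t^2}4\Big)^{1/2}\|e\|+5\beta(\alpha)+\frac{\delta}{2\sqrt\alpha}.\tag{29}$$

*Proof.* Using (23) in both directions, we have $\|p-p'\|\le t\min\{\|p\|,\|p'\|\}$. If $p=0$, take $\lambda=0$. Otherwise $p'\ne0$, and the angle $\vartheta$ between $p$ and $p'$ satisfies
$$2\|p\|\|p'\|(1-\cos\vartheta)\le\|p-p'\|^2\le t^2\|p\|\|p'\|.$$
Thus $\cos\vartheta\ge1-t^2/2$ and $\sin^2\vartheta\le t^2(1-t^2/4)$. In this case take $\lambda=(p,p')/\|p'\|^2$. In both cases $|\lambda|\le1+t\le2$ and
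$$\|\lambda p'-p\|^2\le d^2t^2(1-t^2/4)=\eta^2(1-t^2/4)\|e\|^2.$$
By (26) and (24),
$$\|Q(\lambda p'-p)+(I-Q)w\|^2\le\big(\eta^2(1-t^2/4)+t^2/4\big)\|e\|^2.$$
Together with (25) and (28) this gives (29). ∎

We next identify the principal part of a step. Let $b_0,v_0$ be the vectors $b,v$ that belong to $\alpha=\alpha_0$. For $\|e\|\le d$ define
$$h(e):=\big(v_0,F(x^\dagger+e)-y-Ae\big),\qquad g(e):=\nabla h(e)=(F'(x^\dagger+e)-A)^*v_0.$$
Put $\rho:=(\bar\eta-\eta)d/2$.

**Lemma 4.2.** (a) *We have $\|g(e)\|\le\eta\|e\|$, and $g$ is $\bar\eta$-Lipschitz on $\{\|e\|\le2\rho\}$. Under Assumption 2.2 there is a self-adjoint operator $H$ with $\|H\|\le\eta$ and $\|g(e)-He\|\le K_1d\|e\|^2$.*

(b) *If $\alpha\ge\alpha_0$, $\tau>0$ and $\xi-x^\dagger=\tau(x_0-x^\dagger)+\zeta$, then*
$$\big\|\Phi_\alpha(z,\xi)-x^\dagger-P(\tau g(e)+\zeta)\big\|\le5\tau\beta(\alpha)+\frac{\delta}{2\sqrt\alpha}+K_0\|e\|\big((\tau+1)\|e\|+\|\zeta\|\big).$$

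*Proof.* Since $\|A^*v_0\|\le d$, (23) gives $\|g(e)\|\le\eta\|e\|$ and
$$\|g(e)-g(e')\|\le\eta(1+K_0\|e'\|)\|e-e'\|.$$
The factor here is at most $\bar\eta$ if $\|e'\|\le2\rho$. Under Assumption 2.2 define $(He,u):=(v_0,F''(x^\dagger)(e,u))$. The bound on $g(e)-He$ follows by taking the inner product with $v_0$ in that assumption. Letting $e\to0$ then gives $\|H\|\le\eta$.

For (b), note that $\beta$ is increasing. Hence
$$\|p'-p-g(e)\|=\|(B-A)^*(v-v_0)\|\le t\|b_0-b\|\le2\beta(\alpha).$$
So (28) with $\lambda=1$ gives $\|Q(x_0-x^\dagger)-Qg(e)\|\le5\beta(\alpha)$. We insert this into (25), bound $w$ by (24), and replace $Q$ by $P$ using (27). ∎

Let $M_k:=A^*A/\alpha_k$ and $P_k:=(I+M_k)^{-1}$. By (10), $M_{k+1}=\gamma^2M_k$. For the errors $e_k=x_k^\delta-x^\dagger$ and $f_k=z_k-x^\dagger$, Lemma 4.2 leads to the following recursions with perturbations $\epsilon_k$. In Method 0,
$$e_{k+1}=P_kg(e_k)+\epsilon_k,\qquad f_k=e_k.\tag{30}$$
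In Method 1, $f_0=e_0$ and
$$\begin{aligned}e_{k+1}&=P_k\big(qe_k+\tau(g(f_k)-\bar\eta f_k)\big)+\epsilon_k,\\ f_{k+1}&=q^2f_k+\tfrac s{1+s}\big((2+q)e_{k+1}-q^2e_k\big).\end{aligned}\tag{31}$$
In Method 2,
$$e_{k+1}=P_k\big((1+q^2)He_k-q^2e_{k-1}\big)+\epsilon_k,\qquad f_k=e_k.\tag{32}$$
The next lemma shows that neither the size of $M_k$ nor its variation with $k$ slows these recursions down.

**Lemma 4.3.** *There is a constant $C_1=C_1(\eta,\bar\eta,\gamma)\ge2$ with the following property. Let one of (30)–(32) hold for $0\le k\le n$. Suppose that $\|e_{-1}\|,\|e_0\|\le\Theta$, and that $\|f_k\|\le\rho$ and $\|\epsilon_k\|\le\Theta\gamma^k$ for $0\le k\le n$. Then*
$$\|e_k\|+\|f_k\|\le C_1\Theta\gamma^k,\qquad0\le k\le n+1.$$

*Proof.* Here $C$ denotes constants depending only on $\eta,\bar\eta,\gamma$. For (30) the assertion follows from $\|e_{k+1}\|\le\eta\|e_k\|+\|\epsilon_k\|$ and $\eta<\gamma$.

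We turn to (31). The function $G(f):=h(f)+\frac{\bar\eta}2\|f\|^2$ is convex on $\{\|f\|\le2\rho\}$, and its gradient $U=g(f)+\bar\eta f$ is $2\bar\eta$-Lipschitz there. For $\|f\|\le\rho$ define
$$u:=\frac{g(f)+\bar\eta f}{1+\bar\eta},\qquad w:=\frac{g(f)-\bar\eta f}{1-\bar\eta},\qquad\psi:=\frac{2\bar\eta\big((U,f)-G(f)\big)-\frac12\|U\|^2}{1-\bar\eta^2}.$$
Let primes refer to a second point $f'$ with $\|f'\|\le\rho$. The point
$$\tilde f:=f+\frac{U'-U}{2\bar\eta}=\frac{\bar\eta f-g(f)+U'}{2\bar\eta}$$
has norm at most $2\rho$. Therefore
$$G(f')+(U',\tilde f-f')\le G(\tilde f)\le G(f)+(U,\tilde f-f)+\bar\eta\|\tilde f-f\|^2.$$
After rearrangement, the inequality between the outer terms becomes
$$\psi-\psi'\le-(w,u-u').\tag{33}$$
At the origin $u$, $w$ and $\psi$ vanish. Taking $f=0$ or $f'=0$ in (33), we see that $0\le\psi\le C\|f\|^2$.

Let $u_k,w_k,\psi_k$ belong to $f_k$. Put $\bar e_{k+1}:=qe_k+sw_k$ and $r_{k+1}:=\bar e_{k+1}-e_{k+1}$. The first line of (31) reads $e_{k+1}=P_k\bar e_{k+1}+\epsilon_k$. Since $s^2=(1-\bar\eta)/(1+\bar\eta)$, we have $u_k=s^2w_k+(1-s^2)f_k$. For $1\le k\le n$ the second line of (31) then gives
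$$\begin{aligned}u_k-q^2u_{k-1}&=s\big(\bar e_{k+1}-qe_k-q^2\bar e_k+q^3e_{k-1}\big)+sq\big((2+q)e_k-q^2e_{k-1}\big)\\&=s\big(\bar e_{k+1}+qe_k-q^2r_k\big).\end{aligned}$$
We add (33) for the pairs $(f_k,f_{k-1})$ and $(f_k,0)$, with weights $q^2$ and $1-q^2$. As $sw_k=\bar e_{k+1}-qe_k$, the result is
$$\psi_k-q^2\psi_{k-1}\le-\|\bar e_{k+1}\|^2+q^2\|e_k\|^2+q^2(r_k,\bar e_{k+1}-qe_k).\tag{34}$$

To estimate the right side, write $\bar e_k=\hat e_k+\hat r_k$ with $\hat e_k:=P_{k-1}\bar e_k$ and $\hat r_k:=M_{k-1}\hat e_k$. Put
$$a_k:=(\hat r_k,\hat e_k)^{1/2},\qquad N_k:=\|\hat e_k\|^2+a_k^2+\tfrac12\|\hat r_k\|^2.$$
Then $\|\bar e_k\|^2=\|\hat e_k\|^2+2a_k^2+\|\hat r_k\|^2$, so $\frac12\|\bar e_k\|^2\le N_k\le\|\bar e_k\|^2$. Because $M_{k-1}=\gamma^{-2}M_k$ and $q<\gamma$,
$$q^2(\hat r_k,\hat e_{k+1})\le qa_ka_{k+1}\le q^2a_k^2+a_{k+1}^2.$$
Moreover,
$$q^2(\hat r_k,\hat r_{k+1})\le\tfrac{q^2}2\|\hat r_k\|^2+\tfrac12\|\hat r_{k+1}\|^2.$$
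Hence the right side of (34), with $\hat e_k,\hat r_k$ in place of $e_k,r_k$, is at most $q^2N_k-N_{k+1}$. Since $e_k=\hat e_k+\epsilon_{k-1}$ and $r_k=\hat r_k-\epsilon_{k-1}$, this replacement changes it by at most
$$\|\epsilon_{k-1}\|\big(4\|\bar e_k\|+\|\bar e_{k+1}\|+2\|\epsilon_{k-1}\|\big).$$
For $V_k:=(\psi_{k-1}+N_k)^{1/2}$ we thus obtain
$$V_{k+1}^2\le q^2V_k^2+\|\epsilon_{k-1}\|\big(6V_k+2V_{k+1}+2\|\epsilon_{k-1}\|\big).$$
Completing squares gives $V_{k+1}\le qV_k+4\|\epsilon_{k-1}\|/q$. Since $V_1\le C\|e_0\|$ and $q<\gamma$, it follows that $V_k\le C\Theta\gamma^k$. Hence $\|e_k\|\le V_k+\|\epsilon_{k-1}\|\le C\Theta\gamma^k$ for $1\le k\le n+1$. The same bound for $f_k$ follows from the second line of (31).

Finally we consider (32), which is linear. Let $e_k$ solve it with $\epsilon_k=0$ for $k\ge l$, from given $e_{l-1},e_l$. Put $v_k:=q^{l-k}e_k$ and $S:=H/\bar\eta$, so that $\|S\|\le\eta/\bar\eta<1$. Since $\bar\eta(1+q^2)=2q$,
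$$(I+M_k)v_{k+1}=2Sv_k-v_{k-1},\qquad k\ge l.\tag{35}$$
Now let $a_{k+1}:=(M_kv_{k+1},v_{k+1})^{1/2}$. Both $\|v_{k+1}\|$ and $a_{k+1}$ are at most $2\|v_k\|+\|v_{k-1}\|$. Therefore the quantity
$$W_k:=\|v_k\|^2+\|v_{k-1}\|^2-2(Sv_{k-1},v_k)+\tfrac12(a_k^2+a_{k-1}^2),\qquad k\ge l+2,$$
satisfies $W_{l+2}\le C(\|e_{l-1}\|+\|e_l\|)^2$. Taking the inner product of (35) with $v_{k+1}-v_{k-1}$, and using $M_k\le M_{k-2}$, we find
$$W_{k+1}-W_k=(M_kv_{k+1},v_{k-1})-\tfrac12a_{k+1}^2-\tfrac12a_{k-1}^2\le0.$$
As $W_k\ge(1-\eta/\bar\eta)\|v_k\|^2$, this proves $\|e_k\|\le Cq^{k-l}(\|e_{l-1}\|+\|e_l\|)$ for $k\ge l$. By superposition, the solution of (32) satisfies
$$\|e_k\|\le C\Theta q^k+C\sum_{l=1}^kq^{k-l}\|\epsilon_{l-1}\|\le C\Theta\gamma^k.\qquad∎$$

## 5. Proofs of main results

We shall use the inequality
$$E(\delta)\ge\min\{\beta(\alpha_k),\theta_k\},\qquad k\ge0,\tag{36}$$
which holds because $\beta(\alpha)$ increases and $\delta/\sqrt\alpha$ decreases with $\alpha$.

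*Proof of Theorem 2.1.* For $k\ge0$, the second argument $\xi_k$ of $\Phi_{\alpha_k}$ satisfies $\xi_k-x^\dagger=\tau(x_0-x^\dagger)+\zeta_k$, where
$$(\tau,\zeta_k)=(1,\,0),\qquad\big((1-\bar\eta^2)^{-1/2},\,qe_k-\tau\bar\eta f_k\big),\qquad(1+q^2,\,-q^2e_{k-1})$$
for $i=0,1,2$, respectively. Put
$$\kappa:=\tfrac12\sqrt{1+3\eta^2}<1,\qquad C_0:=\max\Big\{1+\frac6{1-\kappa},\,5\tau+2\Big\},\qquad C_2:=C_0C_1,\qquad c:=2C_2.$$
We choose $\sigma$ so small that (15) holds and
$$6\sigma\le1-\kappa,\qquad C_2\sigma d\le\rho,\qquad C_3\sigma\le1,$$
where the constant $C_3$, which appears below, is independent of $\sigma$ and $m$. We then choose $m$ with $\kappa^{m-1}\le\sigma$.

Every output lies in $\mathcal B$, so its error is at most $3d$. This gives (8) for $n<m$. It also gives (8) for all $n$ if $\beta(\alpha_0)>\theta_0$, because then $E(\delta)\ge\sigma d$ by (36). We may therefore assume that $\beta(\alpha_0)\le\theta_0$, and we put
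$$J:=\sup\{k\ge0:\beta(\alpha_k)\le\theta_k\}\le\infty.$$
By monotonicity, $\beta(\alpha_k)\le\theta_k$ for all $0\le k\le J$. We treat three ranges of $k$ in turn.

(i) Let $-m\le k<0$. The projection $\Pi$ does not increase the distance to $x^\dagger$. So if $\|e_k\|\le d$, Lemma 4.1 gives
$$\|e_{k+1}\|\le\kappa\|e_k\|+6\theta_0\le d.$$
Since $\|e_{-m}\|\le d$, we conclude that
$$\|e_{-1}\|,\ \|e_0\|\le\kappa^{m-1}d+\frac{6\theta_0}{1-\kappa}\le C_0\theta_0.$$

(ii) We show by induction that, for every integer $0\le j\le J+1$,
$$j\le k_\delta\qquad\text{and}\qquad\|e_k\|+\|f_k\|\le C_2\theta_k\quad(0\le k\le j).\tag{37}$$
For $j=0$ this follows from (i). Suppose it holds for some $j\le J$. Then $\|f_k\|\le\rho$ for $0\le k\le j$. By Lemma 4.2, the relevant recursion among (30)–(32) holds for these $k$, with
$$\|\epsilon_k\|\le(5\tau+1)\theta_k+K_0\|f_k\|\big((\tau+1)\|f_k\|+\|\zeta_k\|\big)+\tau K_1d\|f_k\|^2.$$
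The last term is present only for $i=2$.

By (37) and (i), the last two terms together are at most $C_3\theta_k^2/d$, where $C_3$ depends only on $C_2,\tau,\gamma$ and, for $i=2$, on $K_1d^2$. Since $\theta_k/d\le\sigma$, we get $\|\epsilon_k\|\le C_0\theta_k$. Lemma 4.3 with $\Theta=C_0\theta_0$ now yields the estimate in (37) for $k=j+1$. In particular
$$\|x_{j+1}^\delta-x_j^\delta\|\le2C_2\theta_j=c\theta_j,$$
so that $k_\delta\ge j+1$.

(iii) If $J<\infty$ and $J+1\le k\le k_\delta$, then (37) and Rule 2.1 give
$$\|e_k\|\le\|e_{J+1}\|+c\sum_{l\ge J+1}\theta_l\le\Big(C_2+\frac c{1-\gamma}\Big)\theta_{J+1}.$$
Since $\beta(\alpha_{J+1})>\theta_{J+1}$, we have $\theta_{J+1}\le E(\delta)$ by (36).

Now let $n\ge m$. If $n-m\le J+1$, then (ii) bounds the error of $\hat x_n$ by $C_2\sigma\gamma^{-m}d\gamma^n$. Otherwise (iii) bounds it by a constant multiple of $E(\delta)$. This proves (8). ∎

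*Proof of Theorem 2.2.* We use the normalization of Section 3. Part (a) is Example 3.3, with $c_0=t^\dagger/\eta$.

For (b), choose $\lambda\in(0,\eta)$ with $q_i(\lambda)=\gamma$. Let $\Psi$ be the chain for $(\lambda,\gamma)$ from Example 3.2 if $i=1$, and from Example 3.1 if $i=2$. Put $a=(\gamma,\gamma^2,\dots)$ and fix $\epsilon>0$ with $\lambda^2+\epsilon^2\|a\|^2\le\eta^2$. For an orthonormal sequence $u_1,u_2,\dots$ orthogonal to $\phi_0$, define $F$ by (19) with
$$\chi(x)=\epsilon^2\Psi\Big(\frac{(x,u_1)}\epsilon,\frac{(x,u_2)}\epsilon,\dots\Big),\qquad x^\dagger=\lambda\phi_0+\epsilon\sum_{j\ge1}\gamma^ju_j.$$
Then (21) holds, so this is a $T$-problem, and $F$ is quadratic if $i=2$. With $y_0:=\lambda+\epsilon^2\Psi(a)$, which does not depend on the $u_j$, the exact data and our choice of noisy data are
$$y=T\Big(y_0\phi_0+\epsilon\sum_{j\ge1}\gamma^ju_j\Big),\qquad y^{\delta_l}:=T\Big(y_0\phi_0+\epsilon\sum_{j\le k_l}\gamma^ju_j\Big).$$
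The chain property has the following consequence. If $z$ is orthogonal to $u_{j+1},u_{j+2},\dots$, then $F(z)$ and $F'(z)$ are given by formulas which involve only $z$ and $u_1,\dots,u_{j+1}$.

We choose the $u_j$ inductively, while running the method on all the data $(y^{\delta_l},\delta_l)$. Let $z_{l,n}$ be the point requested in the $l$th run after $n$ answers. We answer this request by the formulas just mentioned, with $j=k_l+n$.

Suppose that $u_1,\dots,u_j$ have been chosen, where $j\ge0$. For the finitely many pairs $(l,n)$ with $k_l+n\le j$, the data $y^{\delta_l}$ and the first $n$ answers are then determined. Hence so are $z_{l,n}$ and $\hat x_{l,n}$. Choose a unit vector $u_{j+1}$ orthogonal to all these points and to $\phi_0,u_1,\dots,u_j$, such that
$$\epsilon\|Tu_{j+1}\|\le(1-\gamma)\delta_l\qquad\text{whenever }k_l\le j.$$
This is possible because a compact operator is not bounded below on any infinite dimensional subspace.

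When the construction is complete, $z_{l,n}$ and $\hat x_{l,n}$ are orthogonal to every $u_j$ with $j>k_l+n$. So all the answers given are the true linearizations of $F$. Moreover,
$$\|y-y^{\delta_l}\|\le\epsilon\sum_{j>k_l}\gamma^j\|Tu_j\|\le\delta_l$$
and
$$\|\hat x_{l,n}-x^\dagger\|\ge|(x^\dagger,u_{k_l+n+1})|=\epsilon\gamma^{k_l+n+1}.$$
This is (17) with $c_0=\epsilon\gamma/\eta$. ∎

*Proof of Corollary 2.1.* Let $i=1$ for the first assertion and $i=2$ for the second. Write $\varepsilon=\varepsilon(\delta)$, and note that $\varepsilon\to0$ as $\delta\to0$.

Let $q_i(\eta)<\gamma<1$. Since $E(\delta)\le\varepsilon$, Theorem 2.1 gives an error of at most $2C\varepsilon$ after $\lceil\ln(d/\varepsilon)/\ln(1/\gamma)\rceil$ linearizations. The constant $C$ depends on $\gamma$, so we reduce it by some further steps $x\mapsto\Phi_\alpha(x,x_0)$, where $\varphi(\alpha)+\delta/\sqrt\alpha=\varepsilon$.

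Fix $\kappa'\in(\eta,1)$ with $5/(1-\kappa')<C_*$. For small $\delta$, Lemma 4.1 shows that each such step turns an error $R\le\max\{2C,C_*\}\varepsilon$ into an error of at most $\kappa'R+5\varepsilon$. After a number of steps independent of $\delta$, the error is therefore at most $C_*\varepsilon$. Hence the upper limit of the quotient in (18) is at most $1/\ln(1/\gamma)$.

Now let $0<\gamma<q_i(\eta)$, and choose $T$ with $\varphi(\|T\|^2)\ge d$. By (16) and the concavity of $\varphi$, every $T$-problem satisfies
$$\beta(\alpha)\le d\min\{1,\alpha/\|T\|^2\}\le\varphi(\alpha).$$
Theorem 2.2(b), with $\delta_1=\delta$ and $k_1=0$, gives $c_0d\gamma^{N(\delta)}\le C_*\varepsilon$. Hence the lower limit of the quotient in (18) is at least $1/\ln(1/\gamma)$. Letting $\gamma\to q_i(\eta)$ from both sides completes the proof. ∎

*Proof of Proposition 2.1.* The two problems in Example 3.4 have the same $F$, $\delta$ and $y^\delta$, so any procedure returns the same element for both. Since $\|x_+-x_-\|=2t$, its error for one of them is at least $t\ge E(\delta)/(3t^2)$. It suffices to take $t$ with $3Ct^2<1$. ∎
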